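# Discounted LQR: the limits of coordinate-free convex designs of stabilizing gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the optimal gain of a discounted linear quadratic problem is not stabilizing, de Brusse et al. obtain a stabilizing gain with a guaranteed cost from linear matrix inequalities (LMIs). We determine how much this guarantee can be lowered by any design of the same type. By this we mean any closed-loop condition that is convex after the substitution $K=YG^{-1}$ and does not depend on the state coordinates. For $n$ states, the largest possible improvement is a factor $\Theta(n^2)$, with constants independent of the discount factor $\gamma\in[0,1)$. No such design gains more on any instance, and an explicit LMI gains this much on suitable single-input instances. We also show that the whole class can be arbitrarily far from optimal. On a family of second-order examples, the infimal cost of stabilizing gains tends to zero, while every cost guaranteed by a design of the class exceeds $1/5$.

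## I. Introduction

A discount factor can make the linear quadratic regulator (LQR) destabilizing, even for a stabilizable plant and positive definite weights [1], [2]. For this situation, de Brusse, Daafouz, Granzotto, Postoyan and Nešić [1, Theorem 3] give LMIs that return a stabilizing gain and an upper bound on its discounted cost from a given initial state. Their conditions use two Lyapunov matrices and the slack variable of [3], [4], and so refine the approach based on a common Lyapunov matrix [5]. They are only sufficient, and the literature offers many ways to refine such conditions with extra variables or tuning parameters, see, e.g., [6], [7]. This leads to two questions.

1) Can some LMI of this type guarantee a cost close to that of the best stabilizing gain?
2) By how much can such an LMI improve on the guarantee of [1]?

We answer both questions for all closed-loop conditions that are convex in the usual synthesis variables and invariant under changes of state coordinates. The size of the conditions is unrestricted, and a different one may be chosen for each plant.

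The answer to question 1) is negative, already with two states and one input. The reason is that convexity and invariance force a design to certify every Galerkin reduction of a closed loop that it certifies. It must then pay for transients that occur long after the discount has made them negligible. In our example this affects the true cost as well: any gain whose guarantee is at least as good as that of [1] is worse than the best stabilizing gains by an unbounded factor.

For question 2), we prove that the largest improvement over instances with $n$ states is a factor between $(2n-1)^2/16$ and $210^2n^2$, for every $\gamma\in[0,1)$. The upper bound holds even against a common Lyapunov matrix. The lower bound is achieved by an LMI with fewer variables than that of [1]. We also locate the source of this improvement: a design that keeps the stability inequality of [1] gains at most a factor $(1-\sqrt\gamma)^{-2}$, whatever the dimension.

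We are not aware of earlier bounds that hold over a whole class of such designs. The conservatism of the LMIs is examined numerically in [1], and its quantification is left there for future work. Lee [8] gives algebraic and topological obstructions to LMI formulations. These concern structured gains and reformulations that preserve all solutions, whereas we allow conservative conditions and measure their loss. Our proofs borrow ideas from model reduction, from the functional calculus of Kreiss matrices and from an example of Feron, which we credit where they are used.

Section II fixes the notation and Section III defines the class of designs. Sections IV and V answer questions 1) and 2), respectively, and Section VI concludes.

## II. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The conjugate transpose of $M$ is $M^*$, and $\operatorname{He}(M):=M+M^*$. For $H\succ0$, $|v|_H^2:=v^*Hv$. The identity matrix is $I$, and $\mathbf 1$ is the vector of ones. A matrix is Schur if its eigenvalues lie in the open unit disk $\mathbb D$. For a function $\psi$ on the unit circle, $\|\psi\|_\infty:=\sup_{|z|=1}|\psi(z)|$. The area measure on $\mathbb D$, normalized to have mass one, is $dA$. We use the convention $0^0=1$.

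## III. Problem statement

### A. Discounted LQR with guaranteed cost

Consider the system
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}$$
with weights $Q,R$ and initial state $x_0$. We call $(A,B,Q,R,x_0)$ an *instance*.

**Standing Assumption (SA).** The pair $(A,B)$ is stabilizable, $Q\succ0$, $R\succ0$ and $x_0\neq0$. □

The discount factor $\gamma\in[0,1)$ is fixed throughout, and we set
$$\delta:=1-\gamma,\qquad r:=\sqrt\gamma .$$
Let $C:=\begin{bmatrix}Q^{1/2}\\0\end{bmatrix}$ and $D:=\begin{bmatrix}0\\R^{1/2}\end{bmatrix}$. The cost of the feedback $u=Kx$ is
$$J_\gamma(x_0,K)=\sum_{k\ge0}\gamma^k|y_k|^2,\qquad y_k:=(C+DK)(A+BK)^kx_0. \tag{2}$$
The optimal cost is $x_0^\top P_\gamma x_0$, where $P_\gamma$ solves the discounted Riccati equation. It is attained by $K_\gamma=-\gamma(R+\gamma B^\top P_\gamma B)^{-1}B^\top P_\gamma A$. This gain need not belong to the set $\mathcal K_1$ of gains for which $A+BK$ is Schur. The benchmark for a stabilizing design is therefore
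$$J_{\rm st}:=\inf_{K\in\mathcal K_1}J_\gamma(x_0,K).$$

For $G\in\mathbb R^{n\times n}$ and $Y\in\mathbb R^{m\times n}$, let
$$F:=AG+BY,\qquad N:=CG+DY. \tag{3}$$
After Schur complements, the conditions of [1, Theorem 3] ask for $X,Z\succ0$ such that
$$X\succeq \mu^{-1}x_0x_0^\top, \tag{4a}$$
$$\begin{bmatrix}\operatorname{He}(G)-X-N^\top N& rF^\top\\ rF& X\end{bmatrix}\succeq0, \tag{4b}$$
$$\begin{bmatrix}\operatorname{He}(G)-Z& F^\top\\ F& Z\end{bmatrix}\succ0. \tag{4c}$$
They imply that $K=YG^{-1}\in\mathcal K_1$ and $J_\gamma(x_0,K)\le\mu$. We denote by $\mu_{\rm sl}$ the infimum of $\mu$ under these slack-variable conditions.

With $G=X=Z=P^{-1}$, $\Phi:=A+BK$ and $L:=C+DK$, they reduce to the common Lyapunov conditions
$$x_0^\top Px_0\le\mu,\qquad P-\gamma\Phi^\top P\Phi\succeq L^\top L,\qquad P-\Phi^\top P\Phi\succ0, \tag{5}$$
with $P\succ0$. The corresponding infimum is $\mu_{\rm Ly}$.

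### B. Convex designs

Conditions (4) involve the plant only through $G$, $F=\Phi G$ and $N=LG$. We consider all conditions of this form.

**Definition 1.** A real tuple $(G,F,N,x,\mu)$, with $G,F$ square and $\mu>0$, is a *certificate* if $G$ is invertible, $\Phi:=FG^{-1}$ is Schur, and the outputs $y_k:=NG^{-1}\Phi^kx$ satisfy $\sum_k\gamma^k|y_k|^2\le\mu$. Its *response* is
$$h(z):=\sum_{k\ge0}y_kz^k=N(G-zF)^{-1}x.\qquad\square$$

**Definition 2.** A *coordinate-free convex design*, or *convex design* for short, is a set $\mathcal D$ of certificates with $G\in\mathbb R^{n\times n}$ and $N\in\mathbb R^{(n+m)\times n}$ such that:

(i) for each $(x,\mu)$, the set of $(G,F,N)$ with $(G,F,N,x,\mu)\in\mathcal D$ is convex;

(ii) if $(G,F,N,x,\mu)\in\mathcal D$ and $T\in\mathbb R^{n\times n}$ is invertible, then $(TGT^\top,TFT^\top,NT^\top,Tx,\mu)\in\mathcal D$.

On a given instance, $\mathcal D$ *certifies $K$ at level $\mu$* if $K=YG^{-1}$ for some $G,Y$ such that $(G,F,N,x_0,\mu)\in\mathcal D$, with $F,N$ as in (3). □

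Item (ii) describes the change of coordinates $x\mapsto Tx$. Both (4) and (5) define convex designs. So does any other sufficient condition that is affine in $(G,F,N)$ and in auxiliary variables, and is invariant under these changes of coordinates.

Some invariance has to be imposed, because a single certificate forms a convex set. Definition 2 does not cover conditions built around a fixed reference matrix, or iterative methods such as the policy iteration of [1].

Let $\mu_{\rm cvx}$ be the infimum of the levels certified on a given instance by *all* convex designs. This infimum is taken separately for each instance, so it accounts for any search over scalar tuning parameters. We have
$$0<J_{\rm st}\le\mu_{\rm cvx}\le\mu_{\rm sl}\le\mu_{\rm Ly}<\infty. \tag{6}$$

**Example 1.** For $\varepsilon\in(0,\delta)$, let
$$A=I+\varepsilon\begin{bmatrix}1&1\\-1&0\end{bmatrix},\quad B=\varepsilon\begin{bmatrix}-1\\1\end{bmatrix},\quad Q=\begin{bmatrix}1&0\\0&\varepsilon^2\end{bmatrix},\quad R=1,\quad x_0=\begin{bmatrix}0\\1\end{bmatrix}.$$
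Writing $K=[\,1-a\ \ {-b}\,]$, we obtain
$$\Phi=I+\varepsilon M,\qquad M=\begin{bmatrix}a&1+b\\-a&-b\end{bmatrix},\qquad \det(sI-M)=s^2+(b-a)s+a. \tag{7}$$

For $a=b=0$, we have $x_k=(k\varepsilon,1)^\top$ and $u_k=k\varepsilon$. The cost is $\varepsilon^2\sum_k\gamma^k(1+2k^2)=\varepsilon^2(1+3\gamma^2)/\delta^3$. It is continuous at this gain because $r\Phi$ is Schur. The gains with $a=t^2$ and $b=2t+t^2$ are stabilizing for small $t>0$, since $\Phi$ then has the double eigenvalue $1-\varepsilon t$. Hence
$$J_{\rm st}\le4\varepsilon^2/\delta^3 .$$

For $a=1$ and $b=2$, the matrix $P_0=\begin{bmatrix}2&3\\3&6\end{bmatrix}$ satisfies $\Phi^\top P_0\Phi=(1-\varepsilon+\varepsilon^2)P_0$ and $L^\top L\preceq\operatorname{diag}(1,5)\preceq5P_0$. Taking $P=5P_0/\delta$ in (5) gives
$$\mu_{\rm sl}\le\mu_{\rm Ly}\le30/\delta.\qquad\square$$

### C. Objectives

In terms of (6), question 1) asks whether $\mu_{\rm cvx}/J_{\rm st}$ is bounded. Question 2) asks how large $\mu_{\rm sl}/\mu_{\rm cvx}$ can be.

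## IV. An obstruction common to all convex designs

The next lemma is the only consequence of Definition 2 that we need.

**Lemma 1.** Let $(G,F,N,x,\mu)$ belong to a convex design $\mathcal D$, and let $V\in\mathbb R^{n\times\ell}$ have full column rank. Then the *reduction*
$$(V^\top GV,\ V^\top FV,\ NV,\ V^\top x,\ \mu)$$
is a certificate. □

*Proof.* Suppose first that $V^\top x\ne0$. Then $\operatorname{range}(V)+x^\perp=\mathbb R^n$, so we can choose $W$ with $W^\top x=0$ and $[V\ W]$ invertible. Apply item (ii) of Definition 2 with $T=[V\ W]^\top$. This gives an element of $\mathcal D$ with initial state $(V^\top x,0)$.

The reflection $\operatorname{diag}(I_\ell,-I_{n-\ell})$ fixes this state. A second application of item (ii) therefore gives another element with the same state and level. By item (i), $\mathcal D$ contains their midpoint, whose matrices are
$$\operatorname{diag}(V^\top GV,W^\top GW),\qquad \operatorname{diag}(V^\top FV,W^\top FW),\qquad [\,NV\ \ 0\,].$$
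This midpoint is a certificate, is block diagonal, and has the same outputs as the reduction. The claim follows.

If $V^\top x=0$, take any completion $W$ and the reflection $\operatorname{diag}(-I_\ell,I_{n-\ell})$. The midpoint has the same first two matrices as above, which gives the invertibility and Schur properties. The outputs of the reduction are zero, so the cost bound also holds. ∎

The cost bound alone controls $h$ only in the disk of radius $\sqrt\gamma$. For a convex design, it controls $h$ in the whole unit disk.

**Theorem 1.** Let $h$ be the response of an element of a convex design, with level $\mu$, and let $\nu:=\sqrt{\delta\mu}$. Then
$$(1-|\beta|)\,|h(\beta)|\le\nu\qquad\text{for }\beta\in\mathbb R,\ \gamma\le|\beta|<1, \tag{8}$$
$$(1-|z|)\,|h(z)|\le40\,\nu\qquad\text{for }z\in\mathbb C,\ \gamma\le|z|<1. \tag{9}$$
□

*Proof.* We may assume $x\ne0$. We use the standard interpolation property of Galerkin reductions [9]. Let $z\in\mathbb D$ and $v:=(G-zF)^{-1}x$. Let the columns of $V$ be a real basis of $\operatorname{span}\{\operatorname{Re}v,\operatorname{Im}v\}$, and write $v=V\xi$. Then $V^\top(G-zF)V\xi=V^\top x$. By Lemma 1 the reduction is a certificate, and its response $g$ satisfies
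$$g(z)=NV\xi=h(z).$$

*Real points.* If $z=\beta$ is real, the reduction has order one. Thus $g(w)=y/(1-\lambda w)$ with $|\lambda|<1$ and $|y|^2\le\mu(1-\gamma\lambda^2)$. The derivative of $\tau\mapsto(1-\gamma\tau^2)/(1-|\beta|\tau)^2$ on $[0,1]$ has the sign of $|\beta|-\gamma\tau\ge0$. Evaluating this function at $\tau=1$ gives $|h(\beta)|^2\le\mu\delta/(1-|\beta|)^2$, which is (8).

*Complex points.* In general the reduction has order at most two. Hence $g=p/q$, where $p$ is a real vector polynomial of degree at most one, and $q$ is a real polynomial of degree at most two without zeros in $\overline{\mathbb D}$. Reductions of a reduction are reductions of the original tuple, so $g$ also satisfies (8). Moreover, by the Cauchy–Schwarz inequality, the response of any certificate of level $\mu$ satisfies
$$|g(w)|\le\sqrt{\mu/\delta}=\nu/\delta\qquad\text{for }|w|\le\gamma. \tag{10}$$

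These properties are preserved by $g(w)\mapsto g(-w)$, and $|g(\bar z)|=|g(z)|$. We may therefore assume $\arg z\in[0,\pi/2]$. Set $t:=1-|z|$ and $d:=|1-z|\ge t$.

Every zero of $q$ is at distance at least $t$ from $z$. A zero in the closed lower half-plane is at distance at least $d$, because its modulus exceeds one and its angular distance to $z$ is at least $\arg z$. At most one zero lies in the open upper half-plane. Consequently, for all $w\in\mathbb C$,
$$\frac{|q(w)|}{|q(z)|}\le\Big(1+\frac{|w-z|}{t}\Big)\Big(1+\frac{|w-z|}{d}\Big).$$
Take distinct nodes $w_1,w_2\in\mathbb D$ and set $d_i:=|z-w_i|$. Linear interpolation of $p=qg$ at these nodes yields
$$t\,|g(z)|\le\sum_{i=1}^2\frac{d_{3-i}}{|w_1-w_2|}\,(t+d_i)\Big(1+\frac{d_i}{d}\Big)|g(w_i)|. \tag{11}$$
We choose the nodes according to three cases.

- Suppose $d\le\delta/2$. Take $w_1=1-d/2$ and $w_2=1-2d$, which lie in $[\gamma,1)$. Then $d_1\le3d/2$ and $d_2\le3d$. By (8), the right-hand side of (11) is at most $25\nu+8\nu$.
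- Suppose $d>\delta/2$ and $\gamma\ge1/3$. Take $w_1=\gamma z/|z|$ and $w_2=(\gamma-\delta)z/|z|$. Then $|w_i|\le\gamma$, $t+d_1=\delta$ and $t+d_2=2\delta$. By (10), the right-hand side is at most $6\nu+10\nu$.
- Suppose $d>\delta/2$ and $\gamma<1/3$, so that $d>1/3$. Take $w_{1,2}=\pm1/3$. Then $d_i\le t+d_i\le4/3$, and $|g(w_i)|\le3\nu/2$ by (8). The right-hand side is at most $20\nu+20\nu$.

This proves (9). ∎

For $\beta\in[\gamma,1)$, (8) reads
$$\mu\ge\frac1{1-\gamma}\Big|(1-\beta)\sum_{k\ge0}\beta^ky_k\Big|^2 .$$
A convex design is thus charged as if the mean output over any longer horizon were present from time zero. Theorem 5 below shows that the constant in (8) is sharp. We can now answer question 1).

**Theorem 2.** In Example 1, if a convex design certifies $K$ at level $\mu$, then
$$J_\gamma(x_0,K)\ge\min\{1,(9\delta\mu)^{-2}\}. \tag{12}$$
In particular $\mu_{\rm cvx}>1/5$, and $\mu_{\rm cvx}/J_{\rm st}\to\infty$ as $\varepsilon\to0$. □

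*Proof.* Since $\Phi$ is Schur, the eigenvalues of $M$ in (7) have negative real parts. Hence $0<a<b$. Also $J_\gamma(x_0,K)\ge u_0^2=b^2$, so we may assume $b<1$.

Let $s:=\sqrt b$ and $\beta:=1/(1+\varepsilon s)\in(\gamma,1)$. Then $(1-\beta)(I-\beta\Phi)^{-1}=s(sI-M)^{-1}$. The first component of $(1-\beta)h(\beta)$ is therefore
$$\frac{s(1+b)}{s^2+(b-a)s+a}\ge\frac1{3\sqrt b}.$$
By (8), $b\ge1/(9\delta\mu)$, which gives (12).

Finally, (12) and $\mu\ge J_\gamma(x_0,K)$ imply $\mu\ge81^{-1/3}>1/5$, whereas $J_{\rm st}\le4\varepsilon^2/\delta^3$. ∎

**Example 1 revisited.** Conditions (4) reach the level $30/\delta$ for every $\varepsilon$. By (12), any gain that a convex design certifies at this level or below has true cost at least $270^{-2}$. Its ratio to $J_{\rm st}$ grows at least like $\varepsilon^{-2}$. Conversely, a gain whose cost is within a fixed factor of $J_{\rm st}$ can only be certified at a level of order at least $1/\varepsilon$. For small $\varepsilon$, minimizing the guaranteed cost therefore excludes every near-optimal gain. □

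## V. The largest possible improvement

We first bound $\mu_{\rm sl}/\mu_{\rm cvx}$ on all instances (Section V-A). We then introduce another LMI (Section V-B) and show that it attains the bound up to an absolute constant (Section V-C).

### A. Upper bounds

**Theorem 3.** On any instance, if a convex design certifies $K$ at level $\mu$, then (5) holds for the same gain at level $210^2n^2\mu$. Hence
$$\mu_{\rm sl}\le\mu_{\rm Ly}\le210^2n^2\,\mu_{\rm cvx}.\qquad\square$$

Inequality (9) is a condition of Kreiss type, and such conditions are known to give functional calculus bounds that are linear in $n$ [10]. Step 3 below adapts an integral estimate of Bonsall and Walsh [11]. Steps 1 and 2 connect it to (5) without any loss that depends on $\gamma$.

*Proof.* *Step 1: duality.* Consider the minimization of $x_0^\top Px_0$ over symmetric $P$, subject to $P-\gamma\Phi^\top P\Phi\succeq L^\top L$ and $P-\Phi^\top P\Phi\succeq0$. Since $\Phi$ is Schur, this semidefinite program is strictly feasible and bounded below. Its value $\mu_K$ thus equals the dual value, which is the supremum of $\operatorname{trace}(L\Sigma_1L^\top)$ subject to
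$$0\preceq\Sigma_1\preceq\Sigma,\qquad \Sigma=\Phi(\Sigma-\delta\Sigma_1)\Phi^\top+x_0x_0^\top. \tag{13}$$

Fix a solution of (13). Let $S:=\Sigma^{1/2}$, and write $\Sigma_1=SE^2S$ with $0\preceq E\preceq I$. The matrix $M:=[\,\Phi S(I-\delta E^2)^{1/2}\ \ x_0\,]$ satisfies $MM^\top=S^2$. By polar decomposition,
$$S=M\begin{bmatrix}U\\ c^\top\end{bmatrix},\qquad U^\top U+cc^\top=I,$$
for some $U\in\mathbb R^{n\times n}$ and $c\in\mathbb R^n$. With $\Omega:=(I-\delta E^2)^{1/2}U$, we obtain
$$S=\Phi S\Omega+x_0c^\top,\qquad \Omega^\top\Omega+cc^\top\preceq I,\qquad \Omega\Omega^\top+\delta E^2\preceq I .$$
Telescoping the two inequalities and taking traces gives
$$\sum_{k\ge0}|c^\top\Omega^k|^2\le n,\qquad \sum_{k\ge0}\|\Omega^kE\|^2\le n/\delta. \tag{14}$$
Iterating the equality gives $S=\sum_k\Phi^kx_0c^\top\Omega^k$. Therefore
$$\operatorname{trace}(L\Sigma_1L^\top)^{1/2}=\|LSE\|=\Big\|\sum_{k\ge0}y_k\,c^\top\Omega^kE\Big\|. \tag{15}$$

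*Step 2: splitting the output.* Write $y_k=\gamma^ky_k+f_k$. By (14) and the Cauchy–Schwarz inequality, the terms $\gamma^ky_k$ contribute at most $\sqrt{n\mu}$ to (15).

Let $f(z):=\sum_kf_kz^k=h(z)-h(\gamma z)$. For $\gamma\le|z|<1$, (9) and (10) give $(1-|z|)|f(z)|\le41\nu$. For $|z|<\gamma$, we use $(1-\gamma^k)^2\le k\delta$ to get
$$|f(z)|^2\le\mu\sum_{k\ge0}(1-\gamma^k)^2\frac{|z|^{2k}}{\gamma^k}\le\mu\delta\sum_{k\ge0}k|z|^k\le\frac{\nu^2}{(1-|z|)^2}.$$
Hence
$$(1-|z|^2)\,|f(z)|\le82\,\nu\qquad\text{for all }z\in\mathbb D. \tag{16}$$

*Step 3: integration over the disk.* We have $2(I-\bar z\Omega)^{-3}=\sum_k(k+1)(k+2)\bar z^k\Omega^k$ and $\int_{\mathbb D}(1-|z|^2)|z|^{2k}dA=1/((k+1)(k+2))$. Since $f_k$ decays geometrically, integration in polar coordinates gives
$$\sum_{k\ge0}f_k\,c^\top\Omega^kE=2\int_{\mathbb D}(1-|z|^2)f(z)\,c^\top(I-\bar z\Omega)^{-3}E\,dA. \tag{17}$$

The Taylor coefficients of $(1-z)^{-3/2}$ are $\alpha_k=\Gamma(k+3/2)/(\Gamma(3/2)\,k!)$. Log-convexity of $\Gamma$ gives $\alpha_k^2\le\frac4\pi(k+1)$. As $\int_{\mathbb D}|z|^{2k}dA=1/(k+1)$, (14) yields
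$$\int_{\mathbb D}|c^\top(I-\bar z\Omega)^{-3/2}|^2dA\le\frac{4n}\pi,\qquad \int_{\mathbb D}\|(I-\bar z\Omega)^{-3/2}E\|^2dA\le\frac{4n}{\pi\delta}.$$
By (16) and the Cauchy–Schwarz inequality, the integral in (17) converges absolutely, and the norm of (17) is at most
$$2\cdot82\nu\cdot\frac{4n}{\pi\sqrt\delta}<209\,n\sqrt\mu .$$

Combining the three steps, we get $\mu_K<210^2n^2\mu$. Take a nearly optimal $P$ and add a small positive multiple of the solution of $P'-\Phi^\top P'\Phi=I$. The result is positive definite and satisfies (5) at the claimed level. ∎

The factor $n^2$ is absent if the stability inequality (4c) is retained.

**Proposition 1.** Suppose that $(G,F,N,x_0,\mu)$ belongs to a convex design and that (4c) holds for some $Z$. Then a positive multiple of $(G,F,N)$ satisfies (4) at any given level above $\mu/(1-\sqrt\gamma)^2$. □

*Proof.* Let $\mu'>\mu$. By (4c), $\operatorname{He}(G)\succ0$. For a real vector $v\neq0$, apply Lemma 1 with $V=v$ and keep only the term $k=0$ of the cost. This gives
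$$v^\top\operatorname{He}(G)v>2|Nv|\,|x_0^\top v|/\sqrt{\mu'} .$$
Petersen's lemma [12] states that if $M$ is symmetric and $v^\top Mv>2|N_1v||N_2v|$ for all real $v\ne0$, then $M\succ tN_1^\top N_1+t^{-1}N_2^\top N_2$ for some $t>0$. Hence, for some $t>0$,
$$X_0:=\operatorname{He}(G)-tN^\top N\succ x_0x_0^\top/(t\mu').$$

Set $X:=rZ+(1-r)X_0$ and $\theta:=(1-r)t$. Adding $\operatorname{diag}(0,(1-r)X_0)$ to $r$ times (4c) gives
$$\begin{bmatrix}\operatorname{He}(G)-X-\theta N^\top N&rF^\top\\ rF&X\end{bmatrix}\succeq0 .$$
Thus $\theta(G,F,N,X,Z)$ satisfies (4b) and (4c). Moreover $\theta X\succeq(1-r)^2x_0x_0^\top/\mu'$, which is (4a) at level $\mu'/(1-r)^2$. ∎

For $\gamma=0.1$, a value used in [1], no convex design that keeps (4c) can gain more than a factor $2.14$. A large improvement requires a different stability condition.

### B. An alternative LMI

With $F,N$ as in (3), consider the conditions
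$$\Lambda:=G-F=\Lambda^\top\succ0,\qquad \operatorname{He}(G)-\Lambda\succ N^\top N+\frac{x_0x_0^\top}{\delta\mu}. \tag{18}$$
By a Schur complement, they form an LMI in $(G,Y,\mu)$ with a linear equality constraint. We denote the infimal level by $\mu_{\rm alt}$.

The stability part of (18) is the Householder–John condition for the convergence of a matrix splitting [13]. The cost part is an $H_\infty$ bound on $(1-z)h(z)$.

**Theorem 4.** Conditions (18) define a convex design, and they are feasible on every instance satisfying SA. □

*Proof.* For $|z|\le1$ with $z\ne1$, we have
$$G-zF=(1-z)M(z),\qquad M(z):=G+\frac z{1-z}\Lambda .$$
Since $\operatorname{Re}\frac z{1-z}\ge-\frac12$, we get $\operatorname{He}(M(z))\succeq\operatorname{He}(G)-\Lambda\succ0$. At $z=1$, $G-F=\Lambda\succ0$. So $G-zF$ is invertible on $\overline{\mathbb D}$, which means that $G$ is invertible and $\Phi$ is Schur.

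For $v:=M(z)^{-1}x_0$, (18) gives
$$|Nv|^2\le2\operatorname{Re}(v^*x_0)-\frac{|v^*x_0|^2}{\delta\mu}\le\delta\mu .$$
Hence $|h(z)|^2\le\delta\mu/|1-z|^2$. Parseval's identity on the circle $|z|=r$ yields $\sum_k\gamma^k|y_k|^2\le\delta\mu\sum_k\gamma^k=\mu$. Every solution of (18) is thus a certificate. Item (i) of Definition 2 follows from the LMI form, and item (ii) follows by congruence.

For feasibility, take $K\in\mathcal K_1$ and $\Lambda\succ0$ with $\Lambda\succ\Phi\Lambda\Phi^\top$. Set $G=(I-\Phi)^{-1}\Lambda$ and $Y=KG$. Then $G-F=\Lambda$ and
$$(I-\Phi)(\operatorname{He}(G)-\Lambda)(I-\Phi)^\top=\Lambda-\Phi\Lambda\Phi^\top\succ0 .$$
Since $N^\top N$ is quadratic in $\Lambda$, (18) holds after scaling $\Lambda$ down and taking $\mu$ large. ∎

We do not claim that (18) is always better than (4). Both can be solved and the smaller guarantee retained.

### C. Instances with a quadratic improvement

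We need a lower bound on the levels allowed by (4). For $G=I$, (4c) says that the numerical radius of $\Phi$ is less than one. The next lemma extends the positivity argument used in that setting [14].

**Lemma 2.** Suppose that (4) holds. Let $\psi(z)=\sum_{k\ge1}\psi_kz^k$ be a real rational function with $\psi(0)=0$ and no poles in $\overline{\mathbb D}$, and let $\tilde\psi(z):=(1-rz)\psi(z)$. Then
$$\Big|\sum_{k\ge1}\psi_ky_k\Big|^2\le16\,\mu\,\|\psi\|_\infty\|\tilde\psi\|_\infty.\qquad\square$$

*Proof.* Let $|z|=1$. Evaluating (4c) on the vectors $(v,-\bar zv)$ gives $\operatorname{He}(G-zF)\succ0$. Hence
$$\Theta(z):=\operatorname{He}\big((G-zF)^{-1}\big)=H+\operatorname{He}\Big(\sum_{k\ge1}z^kG^{-1}\Phi^k\Big)\succ0,$$
where $H:=\operatorname{He}(G^{-1})$. Over the unit circle, the mean of $\Theta(z)$ is $H$, and the mean of $\psi(\bar z)\Theta(z)$ is $G^{-1}\psi(\Phi)$. With $w:=\psi(\Phi)x_0$, the Cauchy–Schwarz inequality gives
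$$|\xi^\top G^{-1}w|\le\|\psi\|_\infty|\xi|_H|x_0|_H\qquad\text{for all }\xi\in\mathbb R^n. \tag{19}$$
Taking $\xi=w$ shows that $|w|_H\le2\|\psi\|_\infty|x_0|_H$. In the same way, $\tilde w:=\tilde\psi(\Phi)x_0$ satisfies $|\tilde w|_H\le2\|\tilde\psi\|_\infty|x_0|_H$.

Now let $v:=G^{-1}w$, so that $Nv=\sum_k\psi_ky_k$ and $(G-rF)v=\tilde w$. Evaluating (4b) on $(v,-v)$ and using (19), we get
$$|Nv|^2\le2v^\top(G-rF)v=2\tilde w^\top G^{-1}w\le4\|\psi\|_\infty\|\tilde\psi\|_\infty|x_0|_H^2 .$$

It remains to show that $|x_0|_H^2\le4\mu$. With $v_0:=G^{-1}x_0$, this follows from (4a) and (4b):
$$|x_0|_H^2=2v_0^\top x_0=v_0^\top\operatorname{He}(G)v_0\ge v_0^\top Xv_0\ge\frac{(v_0^\top x_0)^2}{\mu}=\frac{|x_0|_H^4}{4\mu}.\qquad∎$$

**Theorem 5.** For every $\gamma\in[0,1)$, $n\ge1$ and $\kappa>1$, there is a controllable single-input instance with $n$ states such that $K_\gamma\notin\mathcal K_1$ and
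$$\frac1{1-\gamma}\le\mu_{\rm cvx}\le\mu_{\rm alt}\le\frac\kappa{1-\gamma},\qquad \mu_{\rm sl}\ge\frac{(2n-1)^2}{16\kappa(1-\sqrt\gamma)}.\qquad\square$$

The plant has $n$ unstable modes on separated time scales, which force the mean input to alternate in sign from one scale to the next. The test function in Step 2, with coefficients $1,-2,2,\dots$, comes from Feron's example on the conservatism of ellipsoidal bounds for impulse responses [15].

*Proof.* For $\varepsilon\in(0,1)$ and $\eta>0$, let $\Delta:=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ and
$$A=I+\Delta,\qquad B=-\Delta\mathbf 1,\qquad Q=\eta I,\qquad R=1,\qquad x_0^{(j)}=(-1)^{j-1},$$
where $x^{(j)}$ is the $j$-th component of $x$. The pair $(A,B)$ is controllable. We first take $\varepsilon$ small, independently of $\eta$, and then take $\eta$ small.

Let $\beta_j:=1/(1+\varepsilon^j)$. Summing (1) with the weights $\beta_j^{k+1}$ shows that every bounded trajectory satisfies
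$$x_l^{(j)}=(1-\beta_j)\sum_{k\ge0}\beta_j^ku_{l+k}\qquad\text{for all }l\ge0. \tag{20}$$
The input $u_k$ is the last component of $y_k$. Once $\beta_1\ge\gamma$, (8) and (20) with $l=0$ give $\mu_{\rm cvx}\ge1/\delta$.

*Step 1: upper bound on $\mu_{\rm alt}$.* Let $t_j:=\varepsilon^{-j}+\frac12$ and $\sigma:=\frac12(1-\kappa^{-1})$. Define the Pick-type matrix $\Lambda$ by
$$\Lambda_{ij}:=\frac{\big(\mathbf 1\mathbf 1^\top-\kappa^{-1}x_0x_0^\top-\sigma I\big)_{ij}}{t_i+t_j}.$$
The matrix with entries $2\sqrt{t_it_j}\,\Lambda_{ij}$ tends to $\sigma I$ as $\varepsilon\to0$. So $\Lambda\succ0$ for small $\varepsilon$.

Take $Y:=\mathbf 1^\top$ and $G:=\mathbf 1\mathbf 1^\top-\Delta^{-1}\Lambda$. Then $G-F=\Delta(\mathbf 1\mathbf 1^\top-G)=\Lambda$, and
$$\operatorname{He}(G)-\Lambda=2\,\mathbf 1\mathbf 1^\top-(\Delta^{-1}\Lambda+\Lambda\Delta^{-1}+\Lambda)=Y^\top Y+\kappa^{-1}x_0x_0^\top+\sigma I .$$
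Since $N^\top N=Y^\top Y+\eta G^\top G$, conditions (18) hold with $\mu=\kappa/\delta$ as soon as $\eta G^\top G\prec\sigma I$.

*Step 2: a test function.* Let $c_1:=1$ and $c_j:=2(-1)^{j-1}$ for $j\ge2$. With $s:=1-z$, define
$$g_j(z):=\frac{1-\beta_j}{1-\beta_jz}=\frac{\varepsilon^j}{\varepsilon^j+s},\qquad \psi(z):=z\sum_{j=1}^nc_jg_j(z).$$
For $|z|=1$ we have $\operatorname{Re}s\ge0$. Hence
$$|g_j|\le1,\qquad |1-2g_j|\le1,\qquad |sg_j|\le\varepsilon^j,\qquad |1-g_j|\le|s|\,\varepsilon^{-j}.$$

Let $j$ be the smallest index in $\{1,\dots,n\}$ with $|s|\ge\varepsilon^{j+1/2}$, and let $j=n$ if there is none. Then $|1-g_i|\le\sqrt\varepsilon$ for $i<j$, and $|g_i|\le\sqrt\varepsilon$ for $i>j$. Up to an error of $2n\sqrt\varepsilon$, the sum $\sum_ic_ig_i$ therefore equals $g_1$ if $j=1$, and $(-1)^j(1-2g_j)$ otherwise. Using also $1-rz=(1-r)+rs$, we obtain
$$\|\psi\|_\infty\le1+2n\sqrt\varepsilon,\qquad \|\tilde\psi\|_\infty\le(1-r)\|\psi\|_\infty+2n\varepsilon. \tag{21}$$

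*Step 3: lower bound on $\mu_{\rm sl}$.* Consider any solution of (4). Its gain is stabilizing and $|u_0|\le\sqrt\mu$. By (20) with $l=1$,
$$\sum_{k\ge1}\psi_ku_k=\sum_{j=1}^nc_jx_1^{(j)}=\sum_{j=1}^nc_j\big((1+\varepsilon^j)x_0^{(j)}-\varepsilon^ju_0\big)\ge2n-1-2n\varepsilon\sqrt\mu .$$
Lemma 2 then gives
$$2n-1\le\Big(2n\varepsilon+4\sqrt{\|\psi\|_\infty\|\tilde\psi\|_\infty}\Big)\sqrt\mu .$$
By (21), the factor in parentheses is at most $4\sqrt{\kappa(1-r)}$ for small $\varepsilon$, whatever $\eta$. This is the claimed bound on $\mu_{\rm sl}$.

*Step 4: the optimal gain is not stabilizing.* For small $\varepsilon$, $rA$ is Schur. Comparison with the zero input gives $P_\gamma\preceq\eta\sum_k\gamma^kA^{2k}$, so $K_\gamma\to0$ as $\eta\to0$. All eigenvalues of $A$ exceed one. Hence $K_\gamma\notin\mathcal K_1$ for small $\eta$. ∎

Letting $\kappa\to1$ and using Theorem 3, we obtain the answer to question 2).

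**Corollary 1.** For every $\gamma\in[0,1)$ and $n\ge1$,
$$\frac{1+\sqrt\gamma}{16}\,(2n-1)^2\ \le\ \sup\frac{\mu_{\rm sl}}{\mu_{\rm cvx}}\ \le\ 210^2\,n^2,$$
where the supremum is over all instances with $n$ states that satisfy SA. □

## VI. Conclusion

Among coordinate-free convex designs, the guaranteed cost of [1, Theorem 3] can be improved by a factor of order $n^2$ and by no more, uniformly in the discount factor. None of these designs is within a bounded factor of the best stabilizing gain, even for second-order systems. A general near-optimality guarantee must therefore come from a method outside Definition 2.

Three questions remain open. First, the constants in Corollary 1 are far apart, and we have not optimized them. Second, Corollary 1 compares guaranteed costs, and we have not compared the true costs of the gains returned by (4) and (18). Third, we do not know whether a single convex design can be within a factor $o(n^2)$ of $\mu_{\rm cvx}$ on all instances.

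## References

[1] J. de Brusse, J. Daafouz, M. Granzotto, R. Postoyan and D. Nešić, "Discounted LQR: stabilizing (near-)optimal state-feedback laws," arXiv:2508.19599, 2025.

[2] R. Postoyan, L. Buşoniu, D. Nešić and J. Daafouz, "Stability analysis of discrete-time infinite-horizon optimal control with discounted cost," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] M. C. de Oliveira, J. Bernussou and J. C. Geromel, "A new discrete-time robust stability condition," *Systems & Control Letters*, vol. 37, 1999.

[4] M. C. de Oliveira, J. C. Geromel and J. Bernussou, "Extended $H_2$ and $H_\infty$ norm characterizations and controller parametrizations for discrete-time systems," *Int. J. Control*, vol. 75, 2002.

[5] C. Scherer, P. Gahinet and M. Chilali, "Multiobjective output-feedback control via LMI optimization," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[6] Y. Ebihara, D. Peaucelle and D. Arzelier, *S-Variable Approach to LMI-Based Robust Control*. Springer, 2015.

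[7] S. Sajjadi-Kia and F. Jabbari, "Dilated matrix inequalities for control design in systems with actuator constraint," arXiv:1302.3762, 2013.

[8] D. Lee, "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821, 2026.

[9] A. C. Antoulas, *Approximation of Large-Scale Dynamical Systems*. SIAM, 2005.

[10] P. Vitse, "Functional calculus under Kreiss type conditions," *Math. Nachr.*, vol. 278, 2005.

[11] F. F. Bonsall and D. Walsh, "Symbols for trace class Hankel operators with good estimates for norms," *Glasgow Math. J.*, vol. 28, 1986.

[12] I. R. Petersen, "A stabilization algorithm for a class of uncertain linear systems," *Systems & Control Letters*, vol. 8, 1987.

[13] J. M. Ortega and R. J. Plemmons, "Extensions of the Ostrowski–Reich theorem for SOR iterations," *Linear Algebra Appl.*, vol. 28, 1979.

[14] K. Okubo and T. Ando, "Constants related to operators of class $C_\rho$," *Manuscripta Math.*, vol. 16, 1975.

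[15] E. Feron, *Linear Matrix Inequalities for the Problem of Absolute Stability of Control Systems*. Ph.D. thesis, Stanford University, 1994.
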